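# How Private Is Greedy? A Four-Thirds Law for Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

How many records does the greedy algorithm need in order to summarize a sensitive dataset privately? Consider monotone submodular objectives with values in $[0,1]$ and sensitivity $1/n$. The analysis of Mitrovic, Bun, Krause and Karbasi uses composition, and needs $n=\tilde O(k^{3/2}/\varepsilon)$ records to select $k$ elements with small constant error. For decomposable objectives, or with exponential time, $\tilde O(k/\varepsilon)$ records are enough.

We show that when the elements are released in the order chosen, the answer is $\tilde\Theta(\min\{(k/\varepsilon)^{4/3},\,k^{3/2}/\varepsilon\})$. Here $\varepsilon\le1$, and $1/\delta$ and the size of the ground set are sufficiently large polynomials in $k/\varepsilon$. The lower bound holds for every constant approximation ratio, and for every selection rule that sees only the marginal gains along its own solution and breaks ties uniformly. The upper bound is attained by the original algorithm, which is more private than composition suggests. If only the unordered set is released, the upper bound still holds, and we prove a weaker lower bound, with exponent $5/4$, for the exponential mechanism.

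## 1 Introduction

Write $f_S(v)=f(S\cup\{v\})-f(S)$ for the *gain* of an element $v\in V$ at a set $S$. The function $f$ is *monotone* if gains are nonnegative, and *submodular* if they can only fall as $S$ grows. Such functions often measure the quality of a summary of personal data. For example, one may rank the $k$ features of a medical dataset that are most informative about a binary diagnosis. The objective then lies in $[0,1]$ and depends little on any one patient, but it is not an average over patients.

Mitrovic et al. (2017) treat such objectives by running the greedy algorithm with a private selection procedure in each round. We ask how far any choice of procedure, and any privacy analysis, can take this approach.

**Problem 1.1.** *A dataset $D$ of $n$ records defines a monotone submodular function $f_D:2^V\to[0,1]$ of sensitivity $1/n$. How large must $n$ be for a greedy algorithm to select $k$ useful elements under $(\varepsilon,\delta)$-differential privacy?*

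When $f_D$ is *decomposable*, meaning an average of one bounded monotone submodular function per record, Gupta et al. (2010) showed that $\tilde O(k/\varepsilon)$ records suffice. Chaturvedi et al. (2021) and Ghazi et al. (2024) extended this line of work to matroids and to pure privacy. The lower bounds of Gupta et al. (2010) and Chaturvedi et al. (2023) are linear in $k$. For general low-sensitivity objectives, we know of no published polynomial-time bound below $k^{3/2}$. The same exponent appears in the streaming algorithm of Chaturvedi et al. (2023).

### 1.1 Greedy algorithms and composition

The exponent $3/2$ comes from charging $\sqrt k$ for $k$ private selections. For unrelated selections, a charge of this order is unavoidable (Kairouz et al., 2015; Steinke & Ullman, 2017). Under pure privacy, Ghazi et al. (2024, Appendix C) show that the loss of the repeated exponential mechanism is linear in $k$ even on a decomposable objective.

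These results do not answer Problem 1.1, because the rounds of a greedy algorithm are related. The difference between two neighboring objectives is bounded, so it can favor the chosen elements again and again only by oscillating. Submodularity allows it to oscillate only while gains fall, and a bounded objective limits how far they can fall. We determine how much leakage these constraints allow.

### 1.2 Our contributions

| Setting | Records | Source |
|---|---|---|
| Decomposable objectives | $\tilde O(k/\varepsilon)$ | Gupta et al. (2010) |
| Exponential mechanism, by composition | $\tilde O(k^{3/2}/\varepsilon)$ | Mitrovic et al. (2017) |
| Exponential mechanism, new analysis | $\tilde O((k/\varepsilon)^{4/3})$ | Theorem 3.1 |
| Any tie-fair rule, order released | $\tilde\Omega(\min\{(k/\varepsilon)^{4/3},k^{3/2}/\varepsilon\})$ | Theorem 4.1 |
| Exponential mechanism, order hidden | $\tilde\Omega(k^{5/4}/\varepsilon)$ | Proposition 5.1 |

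Table 1: Records needed by private greedy algorithms for small constant error. Logarithms of $k$, $|V|$ and $1/\delta$ are suppressed. Parameter ranges appear in the statements.

**A lower bound for the whole framework.** Our main result allows the algorithm to choose a gain value in any way it likes, provided that it then takes a uniformly random element with that gain. It may remember earlier rounds, adapt its noise level, or correlate its noise across rounds. This covers the exponential mechanism, noisy maximum, the large margin mechanism (Chaudhuri et al., 2014) and the power mechanism (Epasto et al., 2020), with ties broken at random.

**Privacy beyond composition.** Whenever its error guarantee is nontrivial, greedy with the exponential mechanism leaks about as much as $\sqrt{n\log k}$ selections, even if $k$ is far larger. Its additive error therefore improves to $\tilde O(k/(\varepsilon n^{3/4}))$ for $n\ll k^2$, with no loss in the approximation ratio. This also holds under matroid and $p$-extendible constraints.

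**Scope.** Theorem 4.1 concerns the sequence of selections, which is also what the privacy proofs of Gupta et al. and Mitrovic et al. protect. It is a lower bound for greedy algorithms, and does not rule out better efficient algorithms of other kinds.

## 2 Preliminaries

Let $\mathcal F$ be the class of monotone submodular functions $2^V\to[0,1]$. A family $(f_D)$ indexed by datasets of $n$ records has *sensitivity* $1/n$ if $\|f_D-f_{D'}\|_\infty\le1/n$ whenever $D$ and $D'$ differ in one record.

Two distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. Following Dwork et al. (2006), we call an algorithm *$(\varepsilon,\delta)$-private* if its outputs on neighboring datasets are $(\varepsilon,\delta)$-close for every family in $\mathcal F$ of sensitivity $1/n$.

**Definition 2.1.** A *tie-fair greedy algorithm* starts from $S_0=\emptyset$. In round $i=1,\dots,k$ it does the following.

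1. It observes the gains $f_{S_{i-1}}(v)$ of all $v\notin S_{i-1}$.
2. It chooses one of the observed values by an arbitrary randomized rule. The rule may use $n,k,\varepsilon,\delta$ and everything observed so far.
3. It draws $v_i$ uniformly from the elements outside $S_{i-1}$ with that gain, and sets $S_i=S_{i-1}\cup\{v_i\}$.

Its output is $(v_1,\dots,v_k)$. It is *$c$-useful* if $\mathbb E f(S_k)\ge c$ for every $f\in\mathcal F$ with $\mathrm{OPT}=\max_{|S|\le k}f(S)\ge1/2$.

Any constant approximation ratio with a small enough constant additive error implies $c$-usefulness for some $c>0$.

**Greedy with the exponential mechanism.** Let $\mathcal I$ be a downward-closed constraint whose largest set has size $k$. The algorithm $\mathcal G^{\rm EM}$ with parameter $\varepsilon_0$ repeatedly adds a feasible element $v$ with probability proportional to $\exp(\varepsilon_0nf_S(v)/2)$ (McSherry & Talwar, 2007). It stops when $S$ is maximal. Under a cardinality constraint it is tie-fair.

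**Theorem 2.2** (Mitrovic et al., 2017, Theorems 3.2 and 3.5). *Let $\Delta=2k\ln|V|/(\varepsilon_0n)$. For $f\in\mathcal F$, the expected value obtained by $\mathcal G^{\rm EM}$ is at least $(1-1/e)\mathrm{OPT}-\Delta$ under a cardinality constraint, and at least $\mathrm{OPT}/(p+1)-\Delta$ over a $p$-extendible system. The algorithm is $(\varepsilon,\delta)$-private with $\varepsilon=k\varepsilon_0^2/2+\varepsilon_0\sqrt{2k\ln(1/\delta)}$.*

**Accumulated leakage.** Let $h^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2=1-\sum\sqrt{PQ}$. The next lemma is a standard Hellinger-process argument (see Jacod & Shiryaev, 2003).

**Lemma 2.3.** *Let $P,Q$ be $(\varepsilon,\delta)$-close laws of a finite sequence, with $\varepsilon\le1$. Let $h_i^2$ be the value of $h^2$ for the two conditional laws of the $i$th entry, given the same earlier entries. If $\sum_ih_i^2\ge\eta$ on an event $E$ with $P(E)>\delta$, then*
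$$\eta\le\frac{3(\varepsilon^2+2\delta)}{P(E)-\delta}.$$

*Proof.* Since $(1-h_i^2)e^{h_i^2}\le1$, summing out the entries from last to first gives $\sum\sqrt{PQ}\,e^{\sum_ih_i^2}\le1$. Hence $\eta\sum_E\sqrt{PQ}\le h^2(P,Q)$. Closeness gives
$$\sum_E\sqrt{PQ}\ge\sum_E\min(P,Q)\ge e^{-\varepsilon}(P(E)-\delta).$$
Where $P\ge Q$, comparing both with $\min(P,e^\varepsilon Q)$ shows that $(\sqrt P-\sqrt Q)^2\le2(P-e^\varepsilon Q)_++\varepsilon^2Q$. These terms sum to at most $2\delta+\varepsilon^2$. The case $Q\ge P$ is symmetric, so $h^2(P,Q)\le\varepsilon^2+2\delta$. □

## 3 Privacy Beyond Composition

**Theorem 3.1.** *Let $|V|\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. Set*
$$\varepsilon_0=\frac{\varepsilon}{16\,(n\ln 2k)^{1/4}\ln(2/\delta)},\qquad\text{so that}\qquad\Delta=\frac{32\,k\ln|V|\,(\ln2k)^{1/4}\ln(2/\delta)}{\varepsilon\,n^{3/4}}.$$
*If $\Delta\le1$, then under any downward-closed constraint the sequence selected by $\mathcal G^{\rm EM}$ is $(\varepsilon,\delta)$-private. The utility guarantees of Theorem 2.2 hold with this $\Delta$.*

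### 3.1 Proof of Theorem 3.1

Multiply all values by $n$. Two neighboring objectives $f,f'$ then take values in $[0,n]$, and $g=f'-f$ satisfies $|g|\le1$. Put $\beta=\varepsilon_0/2\le1/2$. Let $p_S\propto e^{\beta f_S}$ and $p'_S\propto e^{\beta f'_S}$ be the selection laws at $S$. They agree within a factor $e^{2\beta}\le e$. All expectations refer to the run on $f$, and rounds after termination contribute zero.

**Claim 3.2.** *From any feasible starting set $S_0$,*
$$\mathbb E\sum_i|g_{S_{i-1}}(v_i)|\le R:=21\sqrt{2n\ln2k}.$$

*Proof.* Consider a window of consecutive rounds that starts at a set $S$. For a round $i$ in the window, define the *drop*
$$d_i=\big(f_S(v_i)-f_{S_{i-1}}(v_i)\big)+\big(f'_S(v_i)-f'_{S_{i-1}}(v_i)\big).$$
If $S\subseteq X\subseteq S_{i-1}$, submodularity gives $|g_X(v_i)-g_{S_{i-1}}(v_i)|\le d_i$.

Add to $S$, in order, only those $v_i$ of the window with $g_{S_{i-1}}(v_i)>0$. This changes $g$ by at most $2$. The same holds if we add only the remaining $v_i$. Therefore
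$$\sum_{i\in\text{window}}|g_{S_{i-1}}(v_i)|\le4+\sum_{i\in\text{window}}d_i.\tag{1}$$

To bound the drops, let $\Phi(S)=\beta^{-1}\ln\sum_ve^{\beta f_S(v)}$, where the sum is over feasible additions. Put $\Phi(S)=0$ if $S$ is maximal. This potential is nonnegative and nonincreasing. For $S\subseteq T$, Jensen's inequality gives
$$\mathbb E_{v\sim p_T}[f_S(v)-f_T(v)]\le\beta^{-1}\ln\mathbb E_{v\sim p_T}e^{\beta(f_S(v)-f_T(v))}\le\Phi(S)-\Phi(T).$$
Define $\Phi'$ in the same way from $f'$, and let $\Psi=\Phi+e\Phi'$. Since $p_T\le e\,p'_T$, the conditional expectation of $d_i$ is at most $\Psi(S)-\Psi(S_{i-1})$.

The potential $\Phi(S)$ equals $\mathbb E_{p_S}f_S(v)$ plus $\beta^{-1}$ times the entropy of $p_S$, and likewise for $\Phi'$. Thus
$$\Psi(S)\le\mathbb E_{p_S}\big[f_S(v)+e^2f'_S(v)\big]+(1+e)\beta^{-1}\ln|V|.$$
Gains telescope, and $k\beta^{-1}\ln|V|=n\Delta\le n$. Writing $\Psi_i=\Psi(S_i)$, we get $\mathbb E\sum_i\Psi_i\le18n$.

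Now let $\eta=\sqrt{\ln(2k)/(2n)}$. This is at most $1$, because $\Delta\le1$ forces $n\ge k$. Cut the rounds at $t_0=0$ and $t_{j+1}=t_j+1+\lfloor\eta t_j\rfloor$. There are at most $3\ln(2k)/\eta$ windows. The first round of each window has zero drop, so
$$\mathbb E\sum_id_i\le\eta\,\mathbb E\sum_jt_j(\Psi_{t_j}-\Psi_{t_{j+1}})\le\eta\,\mathbb E\sum_ii(\Psi_i-\Psi_{i+1})\le18\eta n.$$
Summing (1) over the windows gives $12\ln(2k)/\eta+18\eta n=R$. □

*Proof of Theorem 3.1.* Let $y(S)=\mathbb E_{p_S}|g_S(v)|$ and $Y=\sum_iy(S_i)$. We use the moment argument of Khas'minskii (1959). Claim 3.2 holds from every starting set, so conditioning on the past one index at a time gives
$$\mathbb EY^m\le m!\sum_{i_1\le\dots\le i_m}\mathbb E\big[y(S_{i_1})\cdots y(S_{i_m})\big]\le m!\,R^m.$$
Hence $\mathbb Ee^{Y/(2R)}\le2$.

Let $\theta=1/(\beta\sqrt{8R})$. The choice of $\varepsilon_0$ ensures that $\theta\ge2\ln(2/\delta)/\varepsilon\ge1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $|g_S(v)|\le2$, we obtain
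$$\mathbb E_{p_S}\Big(\frac{p_S(v)}{p'_S(v)}\Big)^\theta=\mathbb E_{p_S}e^{-\theta\beta g_S(v)}\cdot\big(\mathbb E_{p_S}e^{\beta g_S(v)}\big)^\theta\le e^{4\theta^2\beta^2y(S)}=e^{y(S)/(2R)}.$$
Let $\mathcal L$ be the log-likelihood ratio of the entire sequence. It follows that $\mathbb Ee^{\theta\mathcal L-Y/(2R)}\le1$. By Cauchy–Schwarz, $\mathbb Ee^{\theta\mathcal L/2}\le\sqrt2$. So $\Pr[\mathcal L>\varepsilon]\le\sqrt2\,e^{-\theta\varepsilon/2}\le\delta$. Exchanging $f$ and $f'$ completes the proof. □

## 4 A Lower Bound for General Selection Procedures

**Theorem 4.1.** *Fix $c\in(0,1/2)$, and let $k$ be sufficiently large in terms of $c$. Let $|V|\ge k^{13}$, $0<\varepsilon\le1$ and $0\le\delta\le c\varepsilon^2/60$. If a tie-fair greedy algorithm is $c$-useful and its output sequence is $(\varepsilon,\delta)$-private, then*
$$n\ge\frac{\min\{(k/\varepsilon)^{4/3},\ k^{3/2}/\varepsilon\}}{\ln^7k}.$$

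Theorems 2.2 and 3.1 match the two terms up to logarithmic factors.

Here is the idea. Measured in units of the sensitivity, typical gains have size about $w=n/k$. A useful algorithm must prefer large gains, so a one-unit bonus should change its selection probabilities by a relative amount $1/w$.

We take a random class of elements, of density $1/L$, and let a parity decide which half of the class receives the bonus. Each selection from the class then leaks about $1/w^2$. To preserve submodularity, each such selection must also lower the gains of the whole class. A class therefore lasts for about $w$ selections.

We use about $L$ classes in succession. They cover all the rounds when $L^2w\approx k$, and the total leakage is then $\sqrt{kw}/w^2$. This is at most $\varepsilon^2$ only if $w\gtrsim(k/\varepsilon^4)^{1/3}$.

An algorithm might avoid a class as soon as its gains begin to fall. To prevent this, we run the construction at logarithmically many scales at once. Avoiding one scale then causes leakage at a finer one.

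Throughout, $\Lambda=\lceil\log_2k\rceil$. We prove the following statement.

**Proposition 4.2.** *Let $c,k,V$ be as in Theorem 4.1, let $\Lambda^4/\sqrt k\le\varepsilon\le1$, and let $\delta\le c\varepsilon^2/20$. For every $c$-useful tie-fair greedy algorithm there are $f,f'\in\mathcal F$ with $\|f-f'\|_\infty\le(\varepsilon/k)^{4/3}\ln^5k$ on which its outputs are not $(\varepsilon,\delta)$-close.*

*Proof of Theorem 4.1.* Let $m=\lceil\Lambda^4/(\varepsilon\sqrt k)\rceil$. Apply the proposition with $\varepsilon'=m\varepsilon$ and $\delta'=3m\delta$. For datasets of bits, put $m'=\min(m,n)$ and
$$f_D=f+\frac{x_1+\dots+x_{m'}}{m'}(f'-f)\in\mathcal F.$$
If $n\le m(k/\varepsilon')^{4/3}/\ln^5k$, this family has sensitivity $1/n$. Group privacy then makes the outputs on $f$ and $f'$ $(\varepsilon',\delta')$-close, a contradiction.

For $m=1$, this threshold on $n$ is $(k/\varepsilon)^{4/3}/\ln^5k$. For $m>1$ we have $\varepsilon'\le2\Lambda^4/\sqrt k$, so the threshold is at least $k^{3/2}/(\varepsilon\ln^7k)$. □

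### 4.1 The hard functions

Asymptotic notation refers to $k\to\infty$, and constants may depend on $c$. Set
$$w=\Big\lfloor\frac{(k/\varepsilon^4)^{1/3}}\Lambda\Big\rfloor,\qquad L=\Big\lceil\frac{k\Lambda^2}{\varepsilon^2w^2}\Big\rceil,\qquad\ell=Lw,\qquad K=\Lambda^5,\qquad N=k^4,$$
$$a_t=2^tL^2,\qquad W=100w,\qquad H=2\Lambda Wa_\Lambda,\qquad b=\lceil4/c\rceil.$$
Then $w\ge k^{1/3}/(2\Lambda)$, $L\sim(k\varepsilon^2)^{1/3}\Lambda^4\ge\Lambda^{20/3}$ and $L^2w\sim k\Lambda^7$.

A *label* is a triple $\gamma=(t,\kappa,j)$. It consists of a scale $0\le t\le\Lambda$, a copy number $1\le\kappa\le K$ and a window $0\le j\le k/\ell$. The number of labels is at most $2\Lambda^6(k/\ell+1)=o(L)$.

**Elements.** Every element $v$ has an integer base value $y(v)$.

- For each integer in $[H,bH]$ there are $N$ *main* elements with that base value. There are at most $k^7$ in total.
- For each integer in $[0,2H]$ there are $k^{10}$ *fillers* with that base value.
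- This uses fewer than $k^{13}$ elements. The rest of $V$ consists of fillers with base value $0$.

Each main element is *marked* with probability $1/2$ and joins each class $A_\gamma$ with probability $1/L$, all independently. A main element is *clean* if it is in no class. It is *exclusive to $\gamma$* if its only class is $A_\gamma$.

**The first function.** Let $s(S)$ be the number of main elements in $S$. Put $m_\gamma(S)=|S\cap A_\gamma|$ and $z_\gamma(S)=s(S)+L\,m_\gamma(S)$. Define the convex functions
$$\psi_j(z)=(z-(2j-6)\ell)_+^2-(z-(2j+43)\ell)_+^2,\qquad\psi_*(s)=s^2-(s-k-2)_+^2,$$
and let
$$f(S)=\sum_{v\in S}y(v)-\sum_{\gamma=(t,\kappa,j)}2^t\psi_j(z_\gamma(S))-L^2\psi_*(s(S))+\text{const},$$
with the constant chosen so that $f(\emptyset)=0$.

The gain of a filler is its base value. The slope of $\psi_j$ lies in $[0,98\ell]$, so the gain of a main element has the form
$$f_S(v)=y(v)-d(S)-\sum_{\gamma:\,v\in A_\gamma}o_\gamma(S).\tag{2}$$
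Here $d(S)$ and $o_\gamma(S)$ are integers with $0\le d(S)\le Wa_\Lambda$ and $0\le o_\gamma(S)\le Wa_t$.

**Two perturbations.** Choose a gate $\phi_j:\mathbb Z\to[0,1]$ with these properties:

- it equals $1$ on $[j\ell,(j+1)\ell]$;
- it vanishes outside $[j\ell-2L,(j+1)\ell+2L]$;
- its first and second differences are at most $1/L$ and $2/L^2$ in absolute value.

Such a gate is obtained by averaging the indicator of $[j\ell-L,(j+1)\ell+L]$ over $L$ consecutive shifts, once in each direction.

Let $I_j=[(j-5)w,(j+41)w]$, and call a set *odd* if it has an odd number of marked elements. Define
$$G_\gamma(S)=\phi_j(s(S))\cdot\mathbf 1[m_\gamma(S)\in I_j\text{ and }S\cap A_\gamma\text{ is odd}],$$
$$g=\sum_\gamma a_tG_\gamma,\qquad g^*(S)=a_0\cdot\mathbf 1[s(S)\le k\text{ and }S\text{ is odd}].$$
At most two gates are nonzero at any point, so $g$ and $g^*$ take values in $[0,4Ka_\Lambda]$.

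**Claim 4.3.** *With probability $1-o(1)$ the instance is regular, meaning that the following hold.*

1. *Every element is in fewer than $\Lambda$ classes.*
2. *For every base value in $[H,bH]$ and each status (marked or unmarked), at least $N/4+k$ elements are clean, and at least $N/(4L)+k$ are exclusive to any given label.*
3. *For all integers $o_\gamma\in[0,H]$ and every integer $\sigma$, at most $2N$ main elements satisfy $y(v)-\sum_{\gamma:v\in A_\gamma}o_\gamma=\sigma$. At most $2N/L$ of them lie in any given class.*

*Proof.* An element violates (1) with probability at most $1/\Lambda!=k^{-\omega(1)}$. The counts in (2) have means $(1-o(1))N/2$ and $(1-o(1))N/(2L)$. Summing over base values shows that the counts in (3) have means at most $N$ and $N/L$.

Each count is a sum of independent indicators, so each condition in (2) and (3) fails with probability $e^{-\Omega(N/L)}$. There are $k^{O(L)}$ nontrivial conditions, and $L\le k$. □

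The next claim uses the familiar fact that enough concavity makes any set function submodular (Narasimhan & Bilmes, 2005; Iyer & Bilmes, 2012). Here the concavity is placed only where it is needed.

**Claim 4.4.** *On a regular instance, $f$, $f+g$ and $f+g^*$ are monotone and submodular.*

*Proof.* By (2) and regularity, main elements have $f$-gain at least $H/2\ge4Ka_\Lambda$. Fillers affect neither perturbation. This proves monotonicity.

For distinct $u,v\notin S$, write $\partial_{uv}F(S)=F_{S\cup\{u\}}(v)-F_S(v)$. We must show that this is nonpositive for each of the three functions. It vanishes if $u$ or $v$ is a filler, so suppose both are main.

Fix $\gamma$, and let $\omega_u,\omega_v\in\{1,L+1\}$ be the weights of $u,v$ in $z_\gamma$. When neither, one or both of them lie in $A_\gamma$, the quantity $|\partial_{uv}G_\gamma|$ is at most $2/L^2$, $2/L$ or $2$, respectively. In every case,
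$$|\partial_{uv}(a_tG_\gamma)|\le2^{t+1}\omega_u\omega_v.$$
The left side is nonzero only if $G_\gamma$ is nonzero at one of the four sets involved. At that set, $z_\gamma\in[(2j-5)\ell-2L,(2j+42)\ell+2L]$. All four values of $z_\gamma$ then lie in the interval where $\psi_j$ is quadratic, and so $\partial_{uv}(2^t\psi_j(z_\gamma))=2^{t+1}\omega_u\omega_v$. Elsewhere this last difference is nonnegative, by convexity.

Similarly, $|\partial_{uv}g^*|\le2L^2$, and this difference vanishes unless $s(S)\le k$. In that range, $\partial_{uv}(L^2\psi_*(s))=2L^2$. □

To obtain members of $\mathcal F$, divide the three functions by $k(b+1)H$ and truncate at $1$. Truncation preserves monotone submodularity and does not affect sets of size at most $k$. After this normalization $f$ has $\mathrm{OPT}\ge1/2$, and each perturbation has size at most
$$\frac{4Ka_\Lambda}{k(b+1)H}\le\frac{\Lambda^4}{200\,kw}\le(\varepsilon/k)^{4/3}\ln^5k.$$
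We continue to describe gains in the unnormalized units.

### 4.2 Proof of Proposition 4.2

Call a set $S$ *synchronized* if $m_\gamma(S)$ and $m_\gamma(S)+1$ both lie in $I_j$ for every label with window $j=\lfloor s(S)/\ell\rfloor$. Call a round *high* if the selected gain exceeds $2H$.

**Claim 4.5.** *There is a regular instance on which, with probability $1-o(1)$, the run on $f$ visits only synchronized sets.*

*Proof.* First let the instance be random. We may assume that the selection rule is defined on all real vectors of gains.

Fix $\gamma$ with $j\ge5$. Run the algorithm with the same coins on $f$ with the term for $\gamma$ deleted. This second run is independent of $A_\gamma$. Take its first $(j-4)\ell$ main selections, padded with other main elements if there are too few. The number of them in $A_\gamma$ is binomial, with mean $(j-4)w\le k/L$. It is within $w$ of its mean except with probability
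$$2\exp\Big(-\frac{w^2}{2k/L+w}\Big)\le2e^{-\Lambda^2/3}.$$
In that case $z_\gamma\le(2j-7)\ell$ throughout this part of the run. The deleted term then contributes to no gain, so the two runs agree up to that point.

Take a union bound over labels and average over instances. This yields a regular instance on which the following holds with probability $1-o(1)$: for every label with $j\ge5$, if $s$ reaches $(j-4)\ell$, then $m_\gamma\in[(j-5)w,(j-3)w]$ at that moment. Fix this instance.

Every gain of at most $2H$ is shared by at least $k^{10}-k$ remaining fillers. So with probability $1-o(1)$, main elements are selected in exactly the high rounds.

Every available gain above $2H$ is shared by at least $N/2$ remaining clean elements, and by at most $2N/L$ members of $A_\gamma$. By tie-fairness, a high round selects from $A_\gamma$ with conditional probability at most $4/L$. Hence a given block of $5\ell$ consecutive high rounds raises $m_\gamma$ by more than $40w$ with probability $e^{-\Omega(w)}$.

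For each label, apply this to the block that follows the first $(j-4)_+\ell$ high rounds. A union bound gives $(j-5)w\le m_\gamma\le(j+40)w$ throughout window $j$. □

Fix a history that ends at a synchronized set $S$ with $|S|<k$. Let $p$ be the conditional probability, under $f$, that the next round is high. Let $h^2$ and $h_*^2$ compare the law of the next selection under $f$ with its laws under $f+g$ and $f+g^*$, respectively. Each law gives equal probability to elements of equal gain, since this property survives averaging over the algorithm's hidden state. At histories of probability zero, use the uniform law.

**Claim 4.6.** *There is a constant $C=C(c)$ such that*
$$p\le C\Big(\frac1{k^2}+\frac{\Lambda^2w^2L}{K}\,(h^2+h_*^2)\Big).$$

*Proof.* The largest $f$-gain is $\tau=bH-d(S)$. Say that gain $\tau-x$ has *depth* $x$, and let $X=\tau-H$. Every integer depth in $[0,X]$ occurs among the clean elements. Define $u(x)\ge0$ so that, under $f$, each element of depth $x$ is selected with probability $u(x)^2/N$. Write $\|u\|_I$ for the Euclidean norm of $u$ on an interval $I$.

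By regularity, and because depths in $[X-H,X]$ are shared with the fillers,
$$p\le2\|u\|_{[0,X]}^2,\qquad\|u\|_{[X-H,X]}\le1/k.\tag{3}$$
Define
$$\mathcal E_t=\sum_{x=Wa_t}^{X-a_t}\big(u(x)-u(x+a_t)\big)^2,\qquad\mathcal E_*=\sum_{x=0}^{X-a_0}\big(u(x)-u(x+a_0)\big)^2,\qquad\mathcal E=\mathcal E_*+\sum_{t=0}^\Lambda\mathcal E_t.$$

*Step 1: variation in $u$ causes leakage.* Fix a label $\gamma$ of scale $t$ in the current window. Call an element exclusive to $\gamma$ *favored* if adding it makes $S\cap A_\gamma$ odd. Since $S$ is synchronized, $g$ gives the favored elements a bonus of exactly $a_t$ relative to the other exclusive ones. So a favored element of depth $x+a_t$ and an unfavored element of depth $x$ are tied under $f+g$.

Whatever their common probability is under $f+g$, such a pair contributes at least $(u(x)-u(x+a_t))^2/(4N)$ to $h^2$. By (2), the elements exclusive to $\gamma$ cover all depths in $[Wa_t,X]$. Regularity supplies at least $N/(4L)$ pairs for each term of $\mathcal E_t$, and all these pairs can be taken disjoint, within and across labels. Thus $h^2\ge\frac K{16L}\sum_t\mathcal E_t$.

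The same argument for $g^*$ and the clean elements gives $h_*^2\ge\mathcal E_*/16$. Since $K\le L$,
$$\mathcal E\le\frac{16L}K(h^2+h_*^2).\tag{4}$$

*Step 2: $u$ must vary.* This step is a discrete form of Hardy's inequality. If an interval $I$ and its shift $I+ma_t$ both lie in $[Wa_t,X]$, the triangle inequality gives
$$\|u\|_I\le\|u\|_{I+ma_t}+m\sqrt{\mathcal E_t}.\tag{5}$$
Cover $[Wa_\Lambda,X]$ by at most $2b$ subintervals of length at most $H/2$. Each can be moved into $[X-H,X]$ by at most $2b\Lambda W$ shifts of size $a_\Lambda$. By (3) and (5),
$$\|u\|_{[Wa_\Lambda,X]}=O\big(1/k+\Lambda w\sqrt{\mathcal E}\big).\tag{6}$$

Next let $J_t=[Wa_t,2Wa_t)$. The interval $J_{t+1}$ is the disjoint union of $J_t+Wa_t$ and $J_t+2Wa_t$. Applying (5) to the half with smaller norm gives
$$\|u\|_{J_t}\le\|u\|_{J_{t+1}}/\sqrt2+2W\sqrt{\mathcal E_t}\qquad(0\le t<\Lambda).$$
Taking Euclidean norms over $t$ and rearranging yields
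$$\|u\|_{[Wa_0,Wa_\Lambda)}\le3\|u\|_{J_\Lambda}+7W\sqrt{\mathcal E}.$$
Finally, $W$ shifts of size $a_0$ give $\|u\|_{[0,Wa_0)}\le\|u\|_{J_0}+W\sqrt{\mathcal E_*}$.

So the bound (6) holds on all of $[0,X]$. Combining it with (3) and (4) proves the claim. □

*Proof of Proposition 4.2.* Run the algorithm on $f$, and let $p_i$ be the conditional probability that round $i$ is high. High rounds gain at most $bH$, and other rounds gain at most $2H$. Usefulness therefore gives
$$\mathbb E\sum_ip_i\ge(c-2/b)k\ge ck/2.$$
Since $\sum_ip_i\le k$, we have $\sum_ip_i\ge ck/4$ with probability at least $c/4$.

By Claims 4.5 and 4.6, with probability at least $c/4-o(1)$,
$$\sum_i(h_i^2+h_{*,i}^2)=\Omega\Big(\frac{Kk}{\Lambda^2w^2L}\Big)=\Omega(\Lambda\varepsilon^2).$$
For one of the two perturbations, the corresponding sum is therefore $\Omega(\Lambda\varepsilon^2)$ with probability at least $c/9$. If the outputs on $f$ and on that perturbation of $f$ were $(\varepsilon,\delta)$-close, Lemma 2.3 would give $\Lambda\varepsilon^2=O(\varepsilon^2)$. This is false for large $k$. □

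## 5 Releasing Only the Set

Hiding the order can only improve privacy, so Theorem 3.1 still applies. We do not determine the exponent in this case. For the exponential mechanism, we can show that it is at least $5/4$.

**Proposition 5.1.** *Fix $c\in(0,1/2)$ and let $k$ be sufficiently large. Let $|V|\ge k^5$, $1/k\le\varepsilon\le1$ and $\delta\le\varepsilon^2/10$. Suppose that $\mathcal G^{\rm EM}$, run with $\varepsilon_0\le1$ under a cardinality constraint, is $c$-useful and that its final set is $(\varepsilon,\delta)$-private. Then $n=\Omega(k^{5/4}\ln|V|/\varepsilon)$.*

*Proof.* Multiply values by $n$, and let $\beta=\varepsilon_0/2$. On the function $(n/k)|S\cap T|$ with $|T|=k$, each round selects from $T$ with probability at most $ke^{\beta n/k}/(|V|-2k)$. Usefulness therefore requires
$$\beta n\ge\tfrac12k\ln|V|.\tag{7}$$

Let $r=\lfloor\sqrt k/10\rfloor$ and $\Gamma=1+3\ln|V|/\beta$. Take disjoint pairs $V_1,\dots,V_r$, and mark one element of each. Let $s(S)$ count the elements of $S$ in these pairs, and define
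$$f(S)=\sum_{i=1}^r(r+1-i)\,\Gamma\cdot\mathbf 1[S\cap V_i\ne\emptyset]+\sum_{m=0}^{s(S)-1}2(r-m)_+,\qquad g(S)=\mathbf 1[s(S)<r\text{ and }S\text{ is odd}].$$
When $s(S)<r$, the second sum has first difference at least $2$ and second difference $-2$. So $f$ and $f+g$ are monotone and submodular. By (7), both take values in $[0,n]$.

If the first $i-1$ selections came from $V_1,\dots,V_{i-1}$, then the gains in $V_i$ exceed all others by at least $\Gamma-1$. After $r$ such rounds, all gains vanish. Hence, except with probability $O(k^{-3})$, the run on either function visits the pairs in order and never returns to them. The final set then determines the parities of $S_1,\dots,S_{r-1}$.

Up to total variation distance $O(k^{-3})$, these parities are independent bits. Their mean is $1/2$ under $f$ and $e^\beta/(1+e^\beta)$ under $f+g$. The two product laws are thus $(\varepsilon,\delta+O(k^{-3}))$-close, and Lemma 2.3 gives $r\beta^2=O(\varepsilon^2)$. Substituting $\beta=O(\varepsilon k^{-1/4})$ into (7) finishes the proof. □

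## 6 Conclusion

For bounded monotone objectives, composition overestimates the privacy loss of greedy selection. Its sample complexity exponent can be lowered from $3/2$ to $4/3$ without changing the algorithm. No tie-fair selection rule lowers it further when the order is released, so in this model general low-sensitivity objectives are polynomially harder than decomposable ones. For the exponential mechanism with the order hidden, our bounds leave a gap between $5/4$ and $4/3$.
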